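\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\tx}{\tilde x}
\newcommand{\trho}{\tilde\rho}
\newcommand{\tz}{\tilde\zeta}
\newcommand{\teta}{\tilde\eta}
\newcommand{\Kry}{\mathcal K}

\title{Convergence analysis of shift-and-invert preconditioned steepest descent
with arbitrary real shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preconditioned steepest descent with implicit deflation (PSD-id) for
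Hermitian-definite generalized eigenvalue problems when the shift-and-invert
preconditioner is used before the wanted eigenvalue is localized. We assume exact
arithmetic, exact solves, and an initial vector with a nonzero component along the
wanted eigenvector. The iterates may then approach a wrong eigenvector
superlinearly, but we prove that they never converge to it: for every sequence of
real shifts outside the set of eigenvalues, either the method finds the wanted
eigenvalue or its residuals stay bounded away from zero. The first alternative holds
whenever no shift exceeds the current Rayleigh quotient. The proof rests on a cross
ratio that contracts by a sharp factor while the iteration stays between two unwanted
eigenvalues. It also covers restarted rational Krylov and exact Jacobi--Davidson
methods that start from one vector and select the lowest Ritz pair. Finally, for the
locally accelerated shifts, four or more simple eigenvalues and a random real start,
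the probability that a residual test with tolerance $\varepsilon$ stops above the
second eigenvalue tends to zero, but no faster than a power of
$1/\log(1/\varepsilon)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $H$ and $S$ be Hermitian matrices of order $n$, with $S$ positive definite. The
generalized eigenvalue problem
\begin{equation}\label{eq:gep}
Hu=\lambda Su
\end{equation}
has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $S$-orthonormal eigenvectors
$u_1,\dots,u_n$. Given $U_{i-1}=[u_1\ \cdots\ u_{i-1}]$, the PSD-id method of Cai,
Bai, Pask and Sukumar \cite{CBPS} approximates $(\lambda_i,u_i)$ by vectors $u_{i;j}$
that are $S$-normalized and $S$-orthogonal to $U_{i-1}$. Step $j$ forms the Rayleigh
quotient $\rho_j$ and the residual $r_{i;j}=(H-\rho_jS)u_{i;j}$, applies a
preconditioner $K_j$, and takes the $i$th Ritz pair from the range of
$[U_{i-1}\ u_{i;j}\ K_jr_{i;j}]$.

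\medskip

Convergence to $\lambda_i$ is proved in \cite{CBPS} for a localized start,
$\rho_0<\lambda_{i+1}$, and for \emph{effectively positive definite} preconditioners.
For $K_j=(H-\beta_jS)^{-1}$ the second condition means $\beta_j<\lambda_i$.
Superlinear convergence is obtained there with the shift
\begin{equation}\label{eq:shift}
\beta_j=\rho_j-c\,\|r_{i;j}\|_{S^{-1}},
\end{equation}
where $c$ is defined through $\lambda_i$, $\lambda_{i+1}$ and the whole sequence of
iterates. The implementation in \cite{CBPS} turns on the local acceleration only after
a localization test has been passed.

\medskip

We ask what happens if the acceleration is turned on too early. When the iterate is
near an eigenvector $u_k$ with $\lambda_k>\lambda_i$, the shift \eqref{eq:shift} is
near $\lambda_k$. The preconditioner is then not effectively positive definite, and it
can pull the iterates towards $u_k$ at a superlinear rate. For the Rayleigh quotient
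iteration, this effect gives every simple eigenvalue an open basin of attraction
\cite{Parlett}. One would expect the same of PSD-id. We show that, on the contrary,
$u_k$ attracts no initial vector that has a component along $u_i$.

\medskip

Earlier work leaves this question open. The sharp estimates for preconditioned steepest
descent due to Neymeyr \cite{Neymeyr}, and their extension to PSD-id by Zhou, Bai, Cai
and Neymeyr \cite{ZBCN}, measure progress towards the eigenvalue just below $\rho_j$.
They do not say that this eigenvalue is passed. Knyazev \cite[\S1.7]{Knyazev} analyzes
Rayleigh quotient shifts with an optimized step parameter for a localized start.
Convergence to the extreme eigenvalue without localization is known for polynomial
methods, such as steepest descent \cite{KS} and the restarted Lanczos method
\cite{Sorensen,Aishima15}. There each step amplifies the extreme eigenvector more than
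the other low eigenvectors, and a shift inside the spectrum destroys this property. The
closest results that we know are those of Aishima \cite{Aishima15,Aishima17}. He proves
that the Ritz pairs of restarted Jacobi--Davidson and rational Krylov methods converge
to eigenpairs, but not necessarily to the wanted ones.

\medskip

Our main results are Theorems~\ref{thm:escape} and~\ref{thm:global}. Assume that
$u_i^HSu_{i;0}\ne0$ and that the shifts are real and are not eigenvalues.
Theorem~\ref{thm:escape} is a sharp nonasymptotic estimate of the rate at which the
iteration escapes from an interval between unwanted eigenvalues, for shifts below the
upper end of the interval. Theorem~\ref{thm:global} states that $\rho_j\to\lambda_i$
whenever $\beta_j\le\rho_j$ for all $j$, and that for arbitrary shifts the only
alternative is a residual bounded away from zero. In particular, \eqref{eq:shift} may
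be used from the first step with any $c\ge0$. The same theorem identifies the limit of
the exact Jacobi--Davidson method, started from one vector, aimed at the lowest Ritz
pair and restarted with Ritz vectors.

\medskip

These are results about exact arithmetic and exact solves. They do not cover truncated
inner iterations or block methods. Nor do they make localization tests useless in
practice: Theorem~\ref{thm:false} shows that the residual can become extremely small
before the escape takes place.

\medskip

Section~\ref{sec:alg} describes the iteration and its connection with Gauss quadrature.
Section~\ref{sec:analysis} contains the convergence analysis, and
section~\ref{sec:acc} applies it to the shift \eqref{eq:shift}. Examples and concluding
remarks follow in sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Algorithm}\label{sec:alg}

If $u$ has Rayleigh quotient $\rho$ and $\beta$ is not an eigenvalue, then
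\[
(H-\beta S)^{-1}(H-\rho S)u=u-(\rho-\beta)(H-\beta S)^{-1}Su .
\]
This vector is $S$-orthogonal to $U_{i-1}$ whenever $u$ is. Hence, for
$\beta_j\ne\rho_j$, PSD-id with the shift-and-invert preconditioner is
Algorithm~\ref{alg:psd}. For $\beta_j=\rho_j$ the preconditioned residual equals
$u_{i;j}$, and we take Algorithm~\ref{alg:psd}, which is the limit as
$\beta_j\to\rho_j$, as the definition of the step.

\begin{algorithm}
\caption{Shift-and-invert PSD-id}\label{alg:psd}
\begin{algorithmic}[1]
\REQUIRE $u_{i;0}$ with $U_{i-1}^HSu_{i;0}=0$ and $\|u_{i;0}\|_S=1$
\FOR{$j=0,1,\dots$}
\STATE choose a real shift $\beta_j$ that is not an eigenvalue
\STATE solve $(H-\beta_jS)z=Su_{i;j}$
\STATE let $(\rho_{j+1},u_{i;j+1})$ be the lowest Ritz pair in
$\subspan\{u_{i;j},z\}$, with $\|u_{i;j+1}\|_S=1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mu_1<\dots<\mu_N$ be the distinct eigenvalues of \eqref{eq:gep} on whose
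eigenspaces $u_{i;0}$ has a nonzero $S$-orthogonal projection. Thus
\[
\mu_1=\lambda_i\qquad\text{if } u_i^HSu_{i;0}\ne0 .
\]
All iterates lie in the span of these $N$ projections. We normalize the projections and
use them as a basis $e_1,\dots,e_N$. The problem becomes the standard eigenvalue problem
for
\[
A=\diag(\mu_1,\dots,\mu_N).
\]
The iterates become unit vectors $x_j\in\mathbb R^N$, and no entry of $x_0$ is zero. We
assume $N\ge2$. We write $x(l)$ for the entries of $x$, and
$\rho(x)=x^TAx/x^Tx$. The residual $r_j=(A-\rho_j)x_j$ has Euclidean norm
$\|r_{i;j}\|_{S^{-1}}$.

Our proofs apply to a more general step. Let
$\Kry_{d+1}(A,v)=\subspan\{v,Av,\dots,A^dv\}$.

\begin{definition}\label{def:step}
A unit vector $x\in\mathbb R^N$ is \emph{regular} if $\rho(x)>\mu_1$ and $x(l)\ne0$
whenever $\mu_l\le\rho(x)$. Let $x$ be regular, and let
\[
x=\phi(A)v,
\]
where $v\in\mathbb R^N$ and $\phi$ is a monic polynomial of degree $d\ge1$ with real
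zeros. A \emph{Krylov step of degree $d$} replaces $x$ by a unit Ritz vector $\tx$ for
the lowest Ritz value of $A$ on $\Kry_{d+1}(A,v)$. The zeros of $\phi$ are the
\emph{shifts} of the step.
\end{definition}

Regularity implies that no shift $\beta\le\rho(x)$ is an eigenvalue of $A$. A step of
Algorithm~\ref{alg:psd} is a Krylov step of degree one. A cycle of the rational Krylov
method \cite{Ruhe} with $d$ real poles, restarted with the lowest Ritz vector, is a
Krylov step of degree $d$.

If $\Kry_{d+1}(A,v)$ is invariant under $A$, it contains $e_1$, because $v(1)\ne0$. Then
$\tx=\pm e_1$ and the iteration terminates. We count termination as convergence to
$(\mu_1,e_1)$, and from now on consider only steps that do not terminate. We write
$\rho,r$ for the Rayleigh quotient and residual of $x$, and mark the quantities of $\tx$
with a tilde.

For a function $g$ of the variable $t$, put
$\langle g\rangle=\sum_lv(l)^2g(\mu_l)$. We recall some classical facts
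\cite{GM}, \cite[Ch.~III]{Szego}. The Ritz values on $\Kry_{d+1}(A,v)$ are the zeros of
the orthogonal polynomial of degree $d+1$ for $\langle\cdot\rangle$. They satisfy
\begin{equation}\label{eq:nodes}
\mu_1<\trho=\theta_0<\theta_1<\dots<\theta_d<\mu_N,
\end{equation}
and each interval $(\theta_\nu,\theta_{\nu+1})$ contains an eigenvalue. There are
weights $w_\nu>0$ such that
\begin{equation}\label{eq:gauss}
\langle g\rangle=[g]:=\sum_{\nu=0}^dw_\nu\,g(\theta_\nu)
\qquad\text{for polynomials $g$ of degree at most $2d+1$.}
\end{equation}
The Ritz vector for $\theta_\nu$ is a multiple of
$\prod_{\nu'\ne\nu}(A-\theta_{\nu'})v$. In particular,
\begin{equation}\label{eq:ritz}
\tx=\pm\frac{\psi(A)v}{\|\psi(A)v\|},\qquad
\psi(t)=\prod_{\nu=1}^d(t-\theta_\nu),\qquad
\|\psi(A)v\|^2=w_0\psi(\trho)^2 .
\end{equation}

\begin{proposition}\label{prop:basic}
For a Krylov step that does not terminate:
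\begin{itemize}
\item[(a)] $\trho\le\rho$, and $\tx$ is regular.
\item[(b)] If $\trho=\rho$, then $\tx=\pm x$ and every shift is larger than $\rho$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The search space contains $x$, so $\trho\le\rho$. If $\mu_l\le\trho$, then
$v(l)\ne0$ because $x(l)\ne0$, and $\psi(\mu_l)\ne0$ by \eqref{eq:nodes}. Hence
$\tx(l)\ne0$.

(b) The Ritz value $\theta_0$ is simple, so $x=\pm\tx$. The search space has dimension
$d+1$, so $\phi=\psi$, and the shifts are $\theta_1,\dots,\theta_d$.
\end{proof}

Since $x_0$ is regular, so are all iterates. The next proposition restates the known
relation between the Jacobi--Davidson method \cite{SV}, rational Krylov spaces
\cite{Ruhe} and restarting with Ritz vectors \cite{Morgan}.

\begin{proposition}\label{prop:jd}
Start with $\mathcal V=\subspan\{x_0\}$. Repeatedly take the lowest Ritz pair
$(\rho,x)$ of $\mathcal V$ and add $(A-\beta)^{-1}x$ to $\mathcal V$, where
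$\beta\le\rho$ is not an eigenvalue. At any time, $\mathcal V$ may be replaced by the
span of some of its Ritz vectors, including the lowest. Then, until termination,
successive vectors $x$ are related by Krylov steps that have $\beta$ among their shifts.
\end{proposition}

\begin{proof}
Suppose that $\mathcal V=\Kry_d(A,z)$ is not invariant. With a suitable scaling of $z$,
$x=\pi(A)z$, where $\pi$ is monic of degree $d-1$ and its zeros are the other Ritz
values. These exceed $\rho$, so $\pi(\beta)\ne0$. Hence the enlarged space is
$\Kry_{d+1}(A,v)$ with $v=(A-\beta)^{-1}z$, and $\phi=(t-\beta)\pi$. A restart that
keeps $d'$ Ritz vectors of $\Kry_d(A,z)$ gives $\Kry_{d'}(A,\pi_0(A)z)$, where the zeros
of $\pi_0$ are the discarded Ritz values. The claim follows by induction.
\end{proof}

If $\rho$ is not an eigenvalue, an exact solution of the Jacobi--Davidson correction
equation has the form $-x+\alpha(A-\rho)^{-1}x$ with $\alpha\ne0$. So the exact
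Jacobi--Davidson method is the case $\beta=\rho$ of Proposition~\ref{prop:jd}, provided
that its correction equations are solvable and no shift is an eigenvalue.

\medskip

Our analysis follows the zeros of the function
\begin{equation}\label{eq:f}
f(s)=r^T(A-s)^{-1}r=\sum_l\frac{r(l)^2}{\mu_l-s}.
\end{equation}
Its counterpart $\tilde f$ for $\tx$ appears in the classical remainder of the Gauss
rule.

\begin{lemma}\label{lem:rem}
Let $s<\trho$ not be an eigenvalue, and let $g$ be a polynomial of degree at most
$2d+2$. Then
\begin{equation}\label{eq:rem}
\Big\langle\frac{g}{t-s}\Big\rangle=\Big[\frac{g}{t-s}\Big]
+g(s)\,\frac{w_0\,\psi(\trho)^2}{(\trho-s)^2\psi(s)^2}\,\tilde f(s).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:gauss} to $(g(t)-g(s))/(t-s)$. This shows that the quadrature error for
$g/(t-s)$ is $g(s)R(s)$, with $R$ independent of $g$. To find $R$, take
$g=(t-\trho)^2\psi^2$. This polynomial vanishes at all nodes, and
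$\langle g/(t-s)\rangle=w_0\psi(\trho)^2\tilde f(s)$ by \eqref{eq:ritz}.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

Let $x$ be regular and $\mu_{l+1}<\rho$. Then $r(l)$ and $r(l+1)$ are nonzero, so $f$
increases from $-\infty$ to $+\infty$ on $(\mu_l,\mu_{l+1})$. We denote its zero in this
interval by $\zeta_l(x)$. This number depends only on the direction of the residual, so
it remains informative however close $x$ is to an eigenvector. While the Rayleigh
quotient moves down, the zeros below it move up.

\begin{lemma}\label{lem:mono}
Let $x$ be regular and $\mu_{l+1}<\rho$.
\begin{itemize}
\item[(a)] $\zeta_l(x)-\mu_l\ge(\mu_{l+1}-\mu_l)\cos^2\angle(r,e_l)$.
\item[(b)] For every Krylov step with $\mu_{l+1}<\trho$, we have
$\zeta_l(x)\le\zeta_l(\tx)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) With $\zeta=\zeta_l(x)$, rearrange the inequality
\[
0=f(\zeta)\le-\frac{r(l)^2}{\zeta-\mu_l}+\frac{\|r\|^2-r(l)^2}{\mu_{l+1}-\zeta}.
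\]
(b) In \eqref{eq:rem} take $g=(t-\rho)^2\phi^2$ and $s=\zeta_l(\tx)$. The left side is
$f(s)$, and the last term vanishes. All nodes exceed $s$, so $f(s)\ge0$.
\end{proof}

\subsection{Rate of escape}\label{sec:escape}

For $a<b\le\mu_N$ and $\beta<b$ with $\beta\ne a$, define
\begin{equation}\label{eq:q}
\gamma=\frac{b-a}{b-\beta},\qquad
\Gamma=\frac{\mu_N-a}{\mu_N-\beta},\qquad
q(\beta;a,b)=\frac{|\Gamma-\gamma|}{\Gamma+\gamma}.
\end{equation}
This factor comes from the optimal fixed step of Samokish \cite{Samokish}, also used in
\cite{CBPS}, whose multiplier is
\begin{equation}\label{eq:m}
m(t)=1-\frac{2}{\Gamma+\gamma}\cdot\frac{t-a}{t-\beta}.
\end{equation}
We have $m(a)=1$, $m(b)=-m(\mu_N)$ and $|m(b)|=q$. Since $m$ is monotone on
$[b,\mu_N]$, we have $|m|\le q$ there. If $\beta\le\bar\beta<b$, then
$(b-\beta)/(\mu_N-\beta)$ lies between $(b-\bar\beta)/(\mu_N-\bar\beta)$ and $1$. So
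$\Gamma/\gamma$ stays in a compact subset of $(0,\infty)$, and
\begin{equation}\label{eq:qunif}
\sup_{\beta\le\bar\beta}q(\beta;a,b)<1\qquad\text{for every }\bar\beta<b.
\end{equation}

Now fix $k$ with $2\le k<N$, and abbreviate
\[
\mu_-=\mu_{k-1},\qquad\mu=\mu_k,\qquad\mu_+=\mu_{k+1},\qquad\zeta=\zeta_{k-1}(x).
\]
For a regular $x$ with $\mu<\rho<\mu_+$, we have $\mu_-<\zeta<\mu<\rho<\mu_+$. Hence the
cross ratio
\begin{equation}\label{eq:Omega}
\Omega(x)=\frac{(\rho-\mu_-)(\mu_+-\zeta)}{(\mu_+-\rho)(\zeta-\mu_-)}
\qquad\text{satisfies}\qquad\Omega(x)>1 .
\end{equation}
It increases with $\rho$ and decreases with $\zeta$. By Lemma~\ref{lem:mono}(b), no
Krylov step that stays in $(\mu,\mu_+)$ can increase it.

Put $h(t)=(t-\rho)/(t-\zeta)$, so that $\Omega(x)=h(\mu_-)/h(\mu_+)$. The equations
$f(\zeta)=0$ and $x^Tr=0$ say that $\sum_lx(l)^2h(\mu_l)g(\mu_l)=0$ for $g=t-\rho$ and
for $g=t-\zeta$. The same therefore holds for every $g$ of degree at most one, and in
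particular
\begin{equation}\label{eq:zero}
\sum_lx(l)^2\,h(\mu_l)\,(\mu_l-\mu)=0 .
\end{equation}

\begin{theorem}\label{thm:escape}
Let $k\ge2$, and consider a Krylov step with $\mu_k<\trho\le\rho<\mu_{k+1}$. If one of
its shifts satisfies $\beta<\mu_{k+1}$, then
\begin{equation}\label{eq:escape}
1<\Omega(\tx)\le q^2\,\Omega(x),\qquad q=q(\beta;\mu_{k-1},\mu_{k+1}).
\end{equation}
For every $A$, every $k$ with $2\le k\le N-2$, and every $\beta<\mu_{k+1}$ that is not
an eigenvalue, the factor $q^2$ is best possible for steps of degree one.
\end{theorem}

\begin{proof}
An eigenvalue lies strictly between $\trho$ and $\theta_1$, so
\begin{equation}\label{eq:upper}
\mu_+<\theta_1\le\theta_d<\mu_N .
\end{equation}
The shift $\beta$ is not an eigenvalue, because $x$ is regular. Hence $q>0$. Let $m$ be
the function \eqref{eq:m} for $a=\mu_-$ and $b=\mu_+$, let
$\tilde h(t)=(t-\trho)/(t-\tz)$, and define
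\[
E=\kappa h-m^2\tilde h,\qquad\kappa=q^2\,\frac{\tilde h(\mu_+)}{h(\mu_+)}>0 .
\]
Then $E(\mu_+)=0$. Since $\trho\le\rho$ and $\zeta\le\tz$, both factors of
\[
\frac{h(t)}{\tilde h(t)}=\frac{t-\rho}{t-\trho}\cdot\frac{t-\tz}{t-\zeta}
\]
are positive and nondecreasing for $t\ge\mu_+$. Therefore $E(\mu_N)\ge0$. Moreover,
\[
E(\mu_-)=\tilde h(\mu_+)\big(q^2\Omega(x)-\Omega(\tx)\big).
\]
Suppose that \eqref{eq:escape} fails, so that $E(\mu_-)<0$. We reach a contradiction by
finding the sign of
\[
I=\big\langle\phi^2\,(t-\mu)\,E\big\rangle
\]
in two ways.

\emph{First, $I\le0$.} The term with $\kappa h$ vanishes by \eqref{eq:zero}. The product
$\phi m$ is a polynomial of degree at most $d$, and $\tilde f(\tz)=0$. So
Lemma~\ref{lem:rem} with $s=\tz$ gives
\[
I=-\Big[\frac{(\phi m)^2(t-\mu)(t-\trho)}{t-\tz}\Big]\le0 .
\]

\emph{Second, $I>0$.} The function
\begin{align*}
P(t)&=(t-\beta)^2(t-\zeta)(t-\tz)E(t)\\
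&=\kappa(t-\beta)^2(t-\rho)(t-\tz)-\big((t-\beta)m(t)\big)^2(t-\trho)(t-\zeta)
\end{align*}
is a polynomial of degree at most four, and
\[
P(\mu_-)<0,\quad P(\zeta)\ge0,\quad P(\trho)\le0,\quad P(\mu_+)=0,\quad P(\mu_N)\ge0 .
\]
Let $\alpha$ be its smallest zero in $(\mu_-,\zeta]$, and write
$P=(t-\alpha)(t-\mu_+)Q$ with $\deg Q\le2$. Then $Q(\trho)\ge0$ and $Q(\mu_N)\ge0$. Also
$Q(\zeta)\le0$. For $\alpha<\zeta$ this follows from $P(\zeta)\ge0$, and for
$\alpha=\zeta$ it follows from $Q<0$ on $[\mu_-,\zeta)$. Lagrange interpolation at
$\zeta<\trho<\mu_N$ now yields
\[
Q=c_1(t-\trho)(\mu_N-t)+c_2(t-\zeta)(\mu_N-t)+c_3(t-\zeta)(t-\trho),
\]
where $c_1,c_2,c_3$ are nonnegative and not all zero. With
\[
\chi=\frac{\phi}{t-\beta},\qquad
W=\chi^2\,\frac{(t-\alpha)(t-\mu)(t-\mu_+)}{t-\tz},
\]
we obtain
\[
I=c_1\Big\langle W\,\frac{t-\trho}{t-\zeta}\,(\mu_N-t)\Big\rangle
+c_2\big\langle W\,(\mu_N-t)\big\rangle
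+c_3\big\langle W\,(t-\trho)\big\rangle .
\]
The function $W$ is nonnegative at every eigenvalue and vanishes at $\mu$. The quotient
$(t-\trho)/(t-\zeta)$ is positive at all other eigenvalues. So the first two sums have
nonnegative terms, and their terms at $\mu_-$ are positive because $x(k-1)\ne0$. The
numerator of $W(t-\trho)$ has degree $2d+2$, so by Lemma~\ref{lem:rem} the third sum
equals
\[
\sum_{\nu=1}^dw_\nu\,W(\theta_\nu)\,(\theta_\nu-\trho).
\]
This is positive by \eqref{eq:upper}, since $\chi$ has degree $d-1$ and cannot vanish at
$d$ nodes. Thus $I>0$, and \eqref{eq:escape} is proved.

\emph{Sharpness.} Let $\theta_*\in(\mu_+,\mu_N)$ be the zero of $m$. Choose
$y_0\in\subspan\{e_{k+1},e_N\}$ with $\rho((A-\mu)y_0)=\theta_*$. For small
$\delta,\varepsilon>0$, let $y=y_0+\delta e_{k-1}$, let $v$ be a multiple of
$e_k+\varepsilon y$, and let $x=(A-\beta)v$.

As $\varepsilon\to0$, the search space tends to $\subspan\{e_k,(A-\mu)y\}$. So
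$\theta_1$ tends to $\theta(\delta)=\rho((A-\mu)y)$. For small $\delta$, both $\rho-\mu$
and $\trho-\mu$ are positive and of order $\varepsilon^2$. Hence the directions of $r$
and $\tilde r$ tend to those of $(A-\mu)(A-\beta)y$ and $(A-\mu)(A-\theta(\delta))y$.
For these limits, the equation $f(\zeta)=0$ gives
\[
\zeta-\mu_-\sim r(k-1)^2\Big/
\Big(\frac{r(k+1)^2}{\mu_+-\mu_-}+\frac{r(N)^2}{\mu_N-\mu_-}\Big)
\qquad\text{as }\delta\to0,
\]
and likewise for $\tz$. The function $(t-\theta_*)/(t-\beta)$ is a multiple of $m$.
Therefore $(\zeta-\mu_-)/(\tz-\mu_-)\to q^2$, and $\Omega(\tx)/\Omega(x)\to q^2$. An
arbitrarily small perturbation of $v$ makes all entries of $x$ nonzero.
\end{proof}

For $\beta<\mu_{k-1}$, the number $q$ is the asymptotic factor of
\cite[Theorem~3.2]{CBPS} for convergence to $\mu_{k-1}$ in a spectrum from which $\mu_k$
has been deleted. Thus the progress towards escape does not depend on how close the
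iterate is to $e_k$.

\subsection{Convergence results}\label{sec:conv}

For $\mu_k<\rho<\mu_{k+1}$, write
\[
\Delta_k(\rho)=\frac{\rho-\mu_k}{\mu_{k+1}-\rho}.
\]
In the lowest interval we use a classical estimate, see
\cite[Theorem~1.1.1]{Knyazev}. We include its short proof.

\begin{lemma}\label{lem:local}
If $\rho<\mu_2$ and the step has a shift $\beta<\mu_2$, then
$\Delta_1(\trho)\le q^2\Delta_1(\rho)$ with $q=q(\beta;\mu_1,\mu_2)$.
\end{lemma}

\begin{proof}
Define $s\in[\mu_1,\rho)$ by $\Delta_1(s)=q^2\Delta_1(\rho)$. With $m$ from \eqref{eq:m}
for $a=\mu_1$ and $b=\mu_2$, the nonzero vector $z=m(A)x$ lies in the search space, and
\[
z^T(A-s)z\le-(s-\mu_1)x(1)^2
+q^2\,\frac{\mu_2-s}{\mu_2-\rho}\sum_{l\ge2}(\mu_l-\rho)x(l)^2 .
\]
The sum equals $(\rho-\mu_1)x(1)^2$, so the right side is zero and $\trho\le s$.
\end{proof}

Theorem~\ref{thm:escape} gives no contraction when all shifts are large. For such steps
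we use a second quantity. In the notation of section~\ref{sec:escape}, put
\[
\eta=\eta(x)=\frac{\rho-\mu}{\rho-\zeta}\in(0,1).
\]
The next lemma shows that $\eta$ must tend to zero if the iterates tend to $e_k$, and
that a decrease of $\eta$ forces an increase of $\zeta$.

\begin{lemma}\label{lem:eta}
Let $k\ge2$. Every Krylov step with $\mu<\trho\le\rho<\mu_+$ satisfies
\begin{gather}
\eta\le\frac{\mu-\mu_-}{\zeta-\mu_-}\,\big(1-x(k)^2\big),\label{eq:eta1}\\
\frac{\eta}{\teta}\le1+\frac{M-1}{\trho-\zeta}\,(\tz-\zeta),\qquad
M=\frac{\phi(\zeta)^2}{\phi(\trho)^2}\cdot\frac{\trho-\mu_-}{\zeta-\mu_-}.
\label{eq:eta2}
\end{gather}
\end{lemma}

\begin{proof}
We have $f(\zeta)=f(\rho)=0$ and $f'(\rho)=\|x\|^2=1$. Hence the rational function
\[
Y(s)=\frac{(\mu-s)f(s)}{(\rho-s)(s-\zeta)}
\]
has removable singularities at $\zeta$, $\mu$ and $\rho$, and $Y(\rho)=\eta$. It
vanishes at infinity, so its partial fraction expansion is
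\[
Y(s)=\sum_{l\ne k}x(l)^2\,h(\mu_l)\,\frac{\mu_l-\mu}{\mu_l-s}.
\]
At $s=\rho$ this reads $\eta=\sum_{l\ne k}x(l)^2(\mu_l-\mu)/(\mu_l-\zeta)$, which gives
\eqref{eq:eta1}.

On $(\mu_-,\mu_+)$, each term of $(s-\mu_-)Y(s)$ is nonnegative and nondecreasing. Apply
this to $\tx$ and the points $\zeta<\trho$. With
$\sigma=(\tz-\zeta)/(\mu-\zeta)\in[0,1)$, we get
\begin{equation}\label{eq:up}
0\le\frac{-\tilde f(\zeta)}{\trho-\zeta}=\sigma\,\tilde Y(\zeta)
\le\sigma\,\teta\,\frac{\trho-\mu_-}{\zeta-\mu_-}.
\end{equation}

Next let $p_\nu=w_\nu\phi(\theta_\nu)^2$. By \eqref{eq:gauss}, $\sum_\nu p_\nu=1$ and
$\sum_{\nu\ge1}p_\nu(\theta_\nu-\rho)=p_0(\rho-\trho)$. Since $\theta_1>\mu_+>\rho$, it
follows that $p_0>0$, so $\phi(\trho)\ne0$. The function $h$ is increasing for
$t>\zeta$, and therefore
\begin{align*}
\sum_{\nu=0}^dp_\nu\frac{(\theta_\nu-\rho)^2}{\theta_\nu-\zeta}
&\ge p_0(\rho-\trho)\big(h(\theta_1)-h(\trho)\big)\\
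&=p_0(\rho-\trho)\,\frac{\rho-\zeta}{\trho-\zeta}\cdot
\frac{\theta_1-\trho}{\theta_1-\zeta}.
\end{align*}
On the other hand, \eqref{eq:rem} with $g=(t-\rho)^2\phi^2$ and $s=\zeta$ has left side
$f(\zeta)=0$. So
\[
\sum_{\nu=0}^dp_\nu\frac{(\theta_\nu-\rho)^2}{\theta_\nu-\zeta}
=w_0\,\phi(\zeta)^2\,\frac{(\rho-\zeta)^2}{(\trho-\zeta)^2}\cdot
\frac{\psi(\trho)^2}{\psi(\zeta)^2}\,\big(-\tilde f(\zeta)\big).
\]
Each factor of $\psi(\trho)/\psi(\zeta)$ lies in $(0,1)$, so
$\psi(\trho)^2/\psi(\zeta)^2\le(\theta_1-\trho)/(\theta_1-\zeta)$. Combining the last
two displays with \eqref{eq:up} gives
\begin{equation}\label{eq:drop}
\frac{\rho-\trho}{\rho-\zeta}\le M\,\teta\,\sigma .
\end{equation}

Finally, the relation $(1-\teta)(\trho-\mu)=\teta(\mu-\tz)$ yields the identities
\[
\eta-\teta=(1-\teta)\,\frac{\rho-\trho}{\rho-\zeta}-\teta\sigma(1-\eta),\qquad
(1-\teta)(\trho-\zeta)=(\mu-\zeta)(1-\teta\sigma).
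\]
The first identity and \eqref{eq:drop} give
$(\eta-\teta)(1-\teta\sigma)\le\teta\sigma(M-1)(1-\teta)$. Dividing by
$\teta(1-\teta\sigma)$ and using the second identity, we obtain \eqref{eq:eta2}.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:global}
Let $x_1,x_2,\dots$ be generated from $x_0$ by Krylov steps.
\begin{itemize}
\item[(a)] If every step has at least one shift $\beta_j\le\rho_j$, then
$\rho_j\to\mu_1$, and $x_j$ converges to $e_1$ in direction.
\item[(b)] If the degrees of the steps are bounded and the real shifts are arbitrary,
then either the conclusion of (a) holds or $\inf_j\|r_j\|>0$.
\end{itemize}
In particular, if $u_i^HSu_{i;0}\ne0$, then Algorithm~\ref{alg:psd} never converges to
an eigenvector for an eigenvalue other than $\lambda_i$, and $\rho_j\to\lambda_i$
whenever $\beta_j\le\rho_j$ for all $j$.
\end{theorem}

\begin{proof}
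We may assume that the iteration does not terminate. Convergence in direction follows
from $\rho_j\to\mu_1$, because $1-x_j(1)^2\le(\rho_j-\mu_1)/(\mu_2-\mu_1)$.

(a) By Proposition~\ref{prop:basic}, the sequence $\rho_j$ is strictly decreasing. So
there are $k$ and $j_0$ with $\mu_k<\rho_j<\mu_{k+1}$ for all $j\ge j_0$. For these $j$
we have $\beta_j\le\rho_{j_0}<\mu_{k+1}$. If $k\ge2$, then Theorem~\ref{thm:escape} and
\eqref{eq:qunif} give $\Omega(x_j)\to0$, which contradicts $\Omega(x_j)>1$. Hence $k=1$,
and $\Delta_1(\rho_j)\to0$ by Lemma~\ref{lem:local} and \eqref{eq:qunif}.

(b) Suppose that $\rho_*=\lim_j\rho_j>\mu_1$. Regular vectors have nonzero residuals, so
it suffices to show that $\liminf_j\|r_j\|>0$. If $\rho_*$ is not an eigenvalue, this
follows from $\|r_j\|\ge\min_l|\mu_l-\rho_j|$. If $\rho_j=\rho_*$ for some $j$, it
follows from Proposition~\ref{prop:basic}(b).

It remains to treat the case in which $\rho_*=\mu=\mu_k$ with $k\ge2$, and
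$\mu<\rho_j<\mu_+$ for all large $j$. Write $\zeta^{(j)}=\zeta_{k-1}(x_j)$. For large
$j$, the sequence $\zeta^{(j)}$ is nondecreasing and $\Omega(x_j)$ is nonincreasing. By
Theorem~\ref{thm:escape} and \eqref{eq:qunif}, each step with a shift at most
$(\mu+\mu_+)/2$ multiplies $\Omega$ by at most a fixed factor less than one. Since
$\Omega>1$, there are only finitely many such steps.

Hence there are $\delta>0$ and $j_1$ such that, for $j\ge j_1$, all shifts of step $j$
are at least $\rho_j+\delta$, and
\[
\zeta^{(j)}\ge\mu_-+\delta,\qquad\rho_j\le\mu_+-\delta .
\]
If $\bar d$ bounds the degrees, the number $M$ of \eqref{eq:eta2} satisfies
\[
M\le\Big(1+\frac{\rho_{j+1}-\zeta^{(j)}}{\delta}\Big)^{2\bar d+1}
\le1+C\,(\rho_{j+1}-\zeta^{(j)}),
\]
with $C$ independent of $j$. By \eqref{eq:eta2},
$\eta(x_j)\le\eta(x_{j+1})\exp\big(C(\zeta^{(j+1)}-\zeta^{(j)})\big)$. The exponents
telescope, so
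\[
\eta(x_j)\ge\eta(x_{j_1})\,e^{-C(\mu-\mu_-)}\qquad(j\ge j_1).
\]
By \eqref{eq:eta1}, $1-x_j(k)^2$ is bounded away from zero. Since
$\|r_j\|^2\ge\delta^2(1-x_j(k)^2)$, the proof is complete.
\end{proof}

Part (a) applies to every method of Proposition~\ref{prop:jd}, whatever its restart
schedule. For these methods, the limit that is left unidentified in
\cite{Aishima15,Aishima17} is always the smallest eigenvalue present in the initial
vector.

\subsection{Rate of convergence}\label{sec:rate}

The factor in \eqref{eq:escape} tends to one as $\beta\to\mu_{k+1}$. For shifts such as
$\beta=\rho$, a second estimate compensates for this. Its factor does not depend on the
spectrum.

\begin{theorem}\label{thm:rate}
\begin{itemize}
\item[(a)] Let $k\ge1$. If a Krylov step satisfies $\mu_k<\trho\le\rho<\mu_{k+1}$ and
has a shift $\beta\in(\mu_k,\rho]$, then
\[
\Delta_k(\trho)<\tfrac14\,\Delta_k(\rho).
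\]
\item[(b)] Suppose that, for every $j$, step $j$ has $\rho_j$ among its shifts. Let
$k\ge2$, and let $\rho_{j_0}$ be the first Rayleigh quotient in $(\mu_k,\mu_{k+1})$.
Then the number of indices $j$ with $\rho_j$ in this interval is at most
\[
2+\log_4\max\{1,\Delta_k(\rho_{j_0})\}
+\frac G2\,\ln\frac{2G^2}{(G-1)\cos^2\angle(r_0,e_{k-1})},
\]
where $G=(\mu_{k+1}-\mu_{k-1})/(\mu_{k+1}-\mu_k)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The search space contains $\subspan\{x,(A-\beta)^{-1}x\}$, so it suffices to treat
$d=1$. After an affine change of variable, $\mu_k=0$ and $\mu_{k+1}=1$. Then
$\theta=\theta_1>1$. We have $\langle(t-\rho)(t-\beta)^2\rangle=0$ and
$\langle t(t-1)\rangle\ge0$. By \eqref{eq:gauss},
\[
w_0(\rho-\trho)(\trho-\beta)^2=w_1(\theta-\rho)(\theta-\beta)^2,\qquad
w_0\,\trho(1-\trho)\le w_1\,\theta(\theta-1).
\]
Let $\Delta$, $D$, $B$ and $-T$ be the images of $\rho$, $\trho$, $\beta$ and $\theta$
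under $t\mapsto t/(1-t)$. Then $0<B\le\Delta$, $0<D\le\Delta$ and $T>1$. Dividing the
equation by the inequality gives
\[
\frac{(\Delta-D)(B-D)^2}{D(1+D)}\ge\frac{(T+\Delta)(T+B)^2}{T(T-1)},
\]
and hence
\[
(\Delta-D)(B-D)^2\,T^2>D^2\,(T+\Delta)(T+B)^2 .
\]
This is impossible if $B\le D$, since the left side is then at most $\Delta D^2T^2$. So
$D<B\le\Delta$, and $(B-D)/(T+B)\le(\Delta-D)/(T+\Delta)$. It follows that
\[
\frac{(\Delta-D)^3}{D^2}>\frac{(T+\Delta)^3}{T^2}\ge\frac{27}{4}\,\Delta .
\]
The left side decreases in $D$ and equals $27\Delta/4$ at $D=\Delta/4$. Thus
$D<\Delta/4$.

(b) Let $j_1=j_0+\lceil\log_4\max\{1,\Delta_k(\rho_{j_0})\}\rceil$, and suppose that
$\rho_{j_1},\dots,\rho_{j_1+J}$ lie in the interval. By (a), they are at most
$(\mu+\mu_+)/2$. For the corresponding shifts $1<\Gamma\le\gamma\le2G$, so
\[
q^2\le\Big(\frac{2G-1}{2G+1}\Big)^2\le e^{-2/G}.
\]
By Lemma~\ref{lem:mono},
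\[
\Omega(x_{j_1})\le2G\,\frac{\mu_+-\mu_-}{\zeta_{k-1}(x_0)-\mu_-}
\le\frac{2G^2}{(G-1)\cos^2\angle(r_0,e_{k-1})}.
\]
Theorem~\ref{thm:escape} gives $1<e^{-2J/G}\,\Omega(x_{j_1})$, which bounds $J$. The
number of indices is at most $j_1-j_0+J+1$.
\end{proof}

\section{The locally accelerated preconditioner without localization}\label{sec:acc}

We return to Algorithm~\ref{alg:psd} with the shift
\begin{equation}\label{eq:beta}
\beta_j=\rho_j-c\,\|r_j\|,\qquad c\ge0,
\end{equation}
used from the first step on. If $\beta_j$ happens to be an eigenvalue, we lower it by
half the smallest distance between distinct eigenvalues. Put $p=2$ if $c>0$, and $p=3$
if $c=0$.

\begin{theorem}\label{thm:acc}
Let $u_i^HSu_{i;0}\ne0$. For every $c\ge0$, Algorithm~\ref{alg:psd} with the shifts
\eqref{eq:beta} either terminates at $\lambda_i$, or satisfies $\rho_j\to\lambda_i$ and
\[
\rho_{j+1}-\lambda_i=O\big((\rho_j-\lambda_i)^p\big).
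\]
In the latter case, if $c>0$, the preconditioner is effectively positive definite for
all large $j$.
\end{theorem}

\begin{proof}
Convergence is Theorem~\ref{thm:global}(a). Let $\epsilon_j=\rho_j-\mu_1$. The matrices
$(A-\mu_1)(A-\mu_2)$ and $(A-\mu_1)(\mu_N-A)$ are positive semidefinite, so
\[
\epsilon_j(\mu_2-\rho_j)\le\|r_j\|^2\le\epsilon_j(\mu_N-\rho_j).
\]
Thus, for large $j$, the shift \eqref{eq:beta} is not an eigenvalue, it is below $\mu_1$
if $c>0$, and $|\beta_j-\mu_1|^2=O(\epsilon_j^{p-1})$. By \eqref{eq:q},
$q(\beta;\mu_1,\mu_2)=O(|\beta-\mu_1|)$ as $\beta\to\mu_1$. Now apply
Lemma~\ref{lem:local}.
\end{proof}

The local orders are the ones expected from \cite{CBPS,Knyazev}. What is new is that
neither localization nor a special value of $c$ is needed. However, the escape of
Theorem~\ref{thm:escape} proceeds at a linear rate, while the approach to a wrong
eigenvector is superlinear. The next theorem shows what this does to a stopping test.

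\begin{theorem}\label{thm:false}
Let $A=\diag(\mu_1,\dots,\mu_N)$ with $\mu_1<\dots<\mu_N$ and $N\ge4$. Let $x_0$ be
uniformly distributed on the unit sphere of $\mathbb R^N$, and use the shifts
\eqref{eq:beta}. Let $\mathcal P(\varepsilon)$ be the probability that the first iterate
with $\|r_j\|\le\varepsilon$ has $\rho_j>\mu_2$. Put $q=q(\mu_2;\mu_1,\mu_3)$. Then
$\mathcal P(\varepsilon)\to0$ as $\varepsilon\to0$, but for every $\alpha>\log_p(1/q)$,
\[
\mathcal P(\varepsilon)\ge\Big(\ln\frac1\varepsilon\Big)^{-\alpha}
\qquad\text{for all sufficiently small }\varepsilon .
\]
\end{theorem}

\begin{proof}
Almost surely no entry of $x_0$ is zero. By Theorem~\ref{thm:global}(a), only finitely
many iterates then have $\rho_j>\mu_2$, and their residuals are nonzero. Hence
$\mathcal P(\varepsilon)\to0$ by dominated convergence.

For the lower bound, shift $A$ so that $\mu_2=0$. Let $x$ be a multiple of $e_2+y$,
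where $y\perp e_2$ is small. Put $s_*=(\mu_3/\mu_N)^{1/2}$ and
\[
L=\ln\frac{|y(N)|}{s_*|y(3)|},\qquad
\omega=\max_{3<l<N}\frac{|y(l)|}{|y(3)|},\qquad
\xi=\frac{|y(1)|}{|y(3)|},
\]
with $\omega=0$ if $N=4$. Let $\mathcal U_\delta$ be the set of $y$ with
$y(1)y(3)y(N)\ne0$ for which $|L|$, $\omega$, $\xi$ and $\|y\|$ are at most $\delta$.

\emph{One step.} For small $\delta$, uniformly on $\mathcal U_\delta$, the Rayleigh
quotient $\rho$ is positive and of exact order $\|y\|^2$, and $\|r\|$ is of exact order
$\|y\|$. So $0<|\beta|=O(\|y\|^{p-1})$. The search space is spanned by
$e_2-\beta(A-\beta)^{-1}y$ and $A(A-\beta)^{-1}y$. It makes an angle $O(\|y\|)$ with
$\subspan\{e_2,y\}$, on which the Ritz values are $0$ and $\rho(y)$. Its larger Ritz
value is therefore
\[
\theta=\frac{\mu_3+\mu_Ns^2}{1+s^2}+O(\omega+\xi+\|y\|),\qquad s=s_*e^L .
\]
By \eqref{eq:ritz}, $\tx$ is a multiple of $e_2+\tilde y$ with
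\[
\tilde y(l)=\frac\beta\theta\cdot\frac{\mu_l-\theta}{\mu_l-\beta}\,y(l).
\]
Consider the ratios $\tilde y(l)/\tilde y(3)$. If we set $\beta=0$ in them and drop the
error term in $\theta$, we get $\tilde s=s_*^2/s$, that is, $\tilde L=-L$. As
$\delta\to0$, the factor by which $y(l)/y(3)$ is multiplied tends to
$m(\mu_l)/m(\mu_3)$, where $m$ is the function \eqref{eq:m} for
$(\beta,a,b)=(0,\mu_1,\mu_3)$. This limit has modulus $1/q$ for $l=1$, and modulus less
than one for $3<l<N$.

Fix $q_1\in(0,q)$ with $\log_p(1/q_1)<\alpha$. We conclude that there are $\delta>0$,
$\vartheta\in(0,1)$ and $C\ge1$ such that, on $\mathcal U_\delta$,
\begin{gather*}
|\tilde L+L|\le C(\omega+\xi+\|y\|),\qquad
\tilde\omega\le\vartheta\omega,\qquad 0<\tilde\xi\le\xi/q_1,\\
0<\|\tilde y\|\le C\|y\|^p,\qquad\|r\|\le C\|y\|,\qquad\rho>0 .
\end{gather*}

\emph{Many steps.} Choose $0<\delta_1\le\min\{\delta,1/(2C)\}$ with
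\[
C\delta_1\Big(\frac1{1-\vartheta}+\frac1{1-q_1}+2\Big)\le\frac\delta2 .
\]
Given $J\ge1$, consider the $y_0\in\mathcal U_\delta$ with
\begin{equation}\label{eq:set}
|L_0|\le\delta/2,\qquad\omega_0\le\delta_1,\qquad
\|y_0\|\le\delta_1,\qquad\xi_0\le\delta_1q_1^J .
\end{equation}
By induction, for $j\le J$,
\[
\omega_j\le\delta_1\vartheta^j,\qquad\xi_j\le\delta_1q_1^{J-j},\qquad
\|y_j\|\le\delta_12^{-j},\qquad|L_j|\le\delta .
\]
So $y_0,\dots,y_J\in\mathcal U_\delta$, and $\rho_0,\dots,\rho_J$ exceed $\mu_2$. Also
$C\|y_{j+1}\|\le(C\|y_j\|)^p$, which gives $\|r_J\|\le2^{-p^J}$.

The set \eqref{eq:set} contains the product of a fixed open set in the coordinates
$y(3),\dots,y(N)$ with an interval in $y(1)$ of length proportional to $q_1^J$. Its
probability is therefore at least $c_0q_1^J$, with $c_0>0$ independent of $J$. Taking
$J=\lceil\log_p\log_2(1/\varepsilon)\rceil$ gives
\[
\mathcal P(\varepsilon)\ge c_0\,q_1\big(\log_2(1/\varepsilon)\big)^{-\log_p(1/q_1)},
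\]
and the claim follows.
\end{proof}

\begin{remark}
The map $L\mapsto-L$ in this proof is the two-cycle that Akaike \cite{Akaike} found for
steepest descent on quadratic functions. We prove only a lower bound for
$\mathcal P(\varepsilon)$, and do not claim that its exponent is exact.
\end{remark}

\begin{remark}
During a false convergence, the wanted eigenvector fades from the iterate but not from
the direction of the residual. Let $\rho_j>\mu_2$ and $\zeta=\zeta_1(x_j)$. The equation
$f(\zeta)=0$ gives
$r_j(1)^2/(\zeta-\mu_1)\ge(\|r_j\|^2-r_j(1)^2)/(\mu_N-\zeta)$. With
Lemma~\ref{lem:mono} it follows that, for arbitrary real shifts,
\[
\cos^2\angle(r_j,e_1)\ge\frac{\zeta-\mu_1}{\mu_N-\mu_1}
\ge\frac{\mu_2-\mu_1}{\mu_N-\mu_1}\,\cos^2\angle(r_0,e_1).
\]
\end{remark}

\section{Examples}\label{sec:ex}

The first two examples show the role of the hypotheses of Theorem~\ref{thm:global}. The
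third evaluates our bounds for a model spectrum.

\begin{example}
The sign of $c$ in \eqref{eq:beta} matters. Let $c>0$, $S=I$, $i=1$ and
\[
H=\begin{bmatrix}0&1&0\\1&0&1\\0&1&c\end{bmatrix},\qquad
u=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
Since $H$ is unreduced tridiagonal, $u$ has a nonzero component along every eigenvector.
Here $\rho=0$ and $\|r\|=1$. The shift $\beta=\rho+c\|r\|=c$ is not an eigenvalue, and
$(H-cI)^{-1}u=c^{-1}[-1\ \ 0\ \ 1]^T$. The search space is spanned by the first and
third coordinate vectors, and its Ritz values are $0$ and $c$. So the iteration stays at
$u$. Thus Theorem~\ref{thm:global}(a) fails if shifts may exceed $\rho_j$ by any fixed
positive multiple of $\|r_j\|$, and the second alternative of
Theorem~\ref{thm:global}(b) does occur.
\end{example}

\begin{example}
The shift-and-invert form of the preconditioner matters as well. Let $x$ be regular with
$\rho>\mu_2$, and let $z=-x(2)e_2$. Then $z^Tr=(\rho-\mu_2)x(2)^2>0$. The matrix
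\[
K=I-\frac{rr^T}{r^Tr}+\frac{zz^T}{z^Tr}
\]
is positive definite, and $Kr=z$. Variable preconditioners are used to steer an
iteration in this way in \cite{KL}. The Ritz values on
$\subspan\{x,Kr\}=\subspan\{x,e_2\}$ are $\mu_2$ and a number not smaller than $\rho$,
so PSD-id stops at $e_2$. Without localization, effective positive definiteness is
therefore not sufficient for convergence to $\lambda_i$. By Theorem~\ref{thm:global}, it
is not necessary either.
\end{example}

\begin{example}
Let $\mu_l=l-\frac12$ for $l=1,\dots,N$, with $N\ge4$. These are the lowest energies of
the harmonic oscillator used in \cite{CBPS}. Here $G=2$ for every $k$. With
$\beta_j=\rho_j$, Theorem~\ref{thm:rate}(b) shows that an iteration which enters
$(\mu_k,\mu_{k+1})$, $k\ge2$, in its lower half has at most
\[
2+\ln\frac{8}{\cos^2\angle(r_0,e_{k-1})}
\]
iterates there. In Theorem~\ref{thm:false} we have $q=(N-3)/(3N-5)$. As $N\to\infty$,
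the exponent $\log_p(1/q)$ tends to $\log_23$ for $c>0$, and to $1$ for $c=0$.
\end{example}

\section{Conclusion}\label{sec:concl}

In exact arithmetic, and from a start with a component along the wanted eigenvector,
shift-and-invert PSD-id with real shifts cannot converge to an eigenvector for any other
eigenvalue. It finds the wanted eigenvalue whenever the shifts do not exceed the Rayleigh
quotients. The reason is that a zero of $r^T(A-s)^{-1}r$ rises towards the falling
Rayleigh quotient, and their cross ratio with the neighboring eigenvalues contracts by a
sharp factor until the unwanted eigenvalue is passed. Localization is therefore not needed
for convergence. It remains relevant for deciding when to stop, since a smaller residual
tolerance reduces the risk of a wrong answer only very slowly.

\begin{thebibliography}{99}

\bibitem{Aishima15}
K.~Aishima, Global convergence of the restarted Lanczos and Jacobi--Davidson methods for
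symmetric eigenvalue problems, \emph{Numer. Math.} 131 (2015), 405--423.

\bibitem{Aishima17}
K.~Aishima, On convergence of iterative projection methods for symmetric eigenvalue
problems, \emph{J. Comput. Appl. Math.} 311 (2017), 513--521.

\bibitem{Akaike}
H.~Akaike, On a successive transformation of probability distribution and its application
to the analysis of the optimum gradient method, \emph{Ann. Inst. Statist. Math.} 11
(1959), 1--16.

\bibitem{CBPS}
Y.~Cai, Z.~Bai, J.~E. Pask and N.~Sukumar, Convergence analysis of a locally accelerated
preconditioned steepest descent method for Hermitian-definite generalized eigenvalue
problems, arXiv:1605.09109, 2016.

\bibitem{GM}
G.~H. Golub and G.~Meurant, \emph{Matrices, Moments and Quadrature with Applications},
Princeton University Press, 2010.

\bibitem{Knyazev}
A.~V. Knyazev, \emph{Computation of Eigenvalues and Eigenvectors in Mesh Problems:
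Algorithms and Error Estimates}, Moscow, 1986; English translation, arXiv:2612.00465.

\bibitem{KL}
A.~V. Knyazev and I.~Lashuk, Steepest descent and conjugate gradient methods with variable
preconditioning, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 1267--1280.

\bibitem{KS}
A.~V. Knyazev and A.~L. Skorokhodov, On exact estimates of the convergence rate of the
steepest ascent method in the symmetric eigenvalue problem, \emph{Linear Algebra Appl.}
154--156 (1991), 245--257.

\bibitem{Morgan}
R.~B. Morgan, On restarting the Arnoldi method for large nonsymmetric eigenvalue problems,
\emph{Math. Comp.} 65 (1996), 1213--1230.

\bibitem{Neymeyr}
K.~Neymeyr, A geometric convergence theory for the preconditioned steepest descent
iteration, \emph{SIAM J. Numer. Anal.} 50 (2012), 3188--3207.

\bibitem{Parlett}
B.~N. Parlett, \emph{The Symmetric Eigenvalue Problem}, SIAM, Philadelphia, 1998.

\bibitem{Ruhe}
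A.~Ruhe, Rational Krylov: a practical algorithm for large sparse nonsymmetric matrix
pencils, \emph{SIAM J. Sci. Comput.} 19 (1998), 1535--1551.

\bibitem{Samokish}
B.~A. Samokish, The steepest descent method for an eigenvalue problem with semi-bounded
operators (in Russian), \emph{Izv. Vyssh. Uchebn. Zaved. Mat.} 5 (1958), 105--114.

\bibitem{SV}
G.~L.~G. Sleijpen and H.~A. van der Vorst, A Jacobi--Davidson iteration method for linear
eigenvalue problems, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996), 401--425.

\bibitem{Sorensen}
D.~C. Sorensen, Implicit application of polynomial filters in a $k$-step Arnoldi method,
\emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 357--385.

\bibitem{Szego}
G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{ZBCN}
M.~Zhou, Z.~Bai, Y.~Cai and K.~Neymeyr, Convergence analysis of a block preconditioned
steepest descent eigensolver with implicit deflation, \emph{Numer. Linear Algebra Appl.}
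30 (2023), e2498.

\end{thebibliography}

\end{document}
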